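# The Quantum Capacity of a Lossy Beam Splitter with an Energy-Limited Helper

Claude

*Autonomous unpublished manuscript*

## Abstract

A beam splitter of transmissivity $q\le 1/2$ has zero quantum capacity when its second input port is in a Gaussian state, but a helper who prepares a non-Gaussian state can make the capacity positive. We ask how large it can be when sender and helper spend at most $P_A$ and $P_E$ photons per use. The helper's state is otherwise arbitrary, and may be entangled across uses.

Let $g$ be the entropy of a thermal mode and $s=qP_E/(1-q)$. For $s\ge1$ and $g(P_A)\le\ln\frac{1-q}{q}$, we prove that the passive environment-assisted quantum capacity equals
$$g(P_A)+g(P_E)-g\big((1-q)P_A+qP_E\big)+\ln q$$
to within $1/\max\{s,P_A\}$ nats. In the limit $q\to0$, $P_A\to\infty$ at fixed $s$, it converges to $s$ for $s\le1$ and to $1+\ln s$ for $s\ge1$.

For an unconstrained sender, and a helper who may also share entanglement with the receiver, we find the exact two-way assisted capacity of every beam splitter and amplifier at every helper energy. This extends the repeaterless bound from the vacuum to all energy-limited environment states.

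## 1 Introduction

Optical loss is usually modelled by mixing the signal with the vacuum on a beam splitter. In some devices, such as transducers, the second input port is accessible and its state can be chosen. Karumanchi, Mancini, Winter and Yang [2] introduced this form of help as *passive environment assistance*. Oskouei, Mancini and Winter [1] extended it to Gaussian unitaries and obtained multi-letter capacity formulas. They evaluated the quantum capacity for Gaussian product helpers, and asked for non-trivial cases in which the general formulas can be computed.

Non-Gaussian helpers are known to matter. Lami, Plenio, Giovannetti and Holevo [3] showed that they give a positive rate at every non-zero transmissivity, and asked whether the helper's energy must diverge as $q\to0$. The Fock-state schemes of [3, 4] use of order $1/q$ photons. Wang and Jiang [5] obtained perfect transmission with ideal grid states, and further schemes appear in [6].

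Upper bounds that hold for all helper states have been much weaker. For a pure environment, those of [7] give $g(qP_A+(1-q)P_E)$, and there is the noiseless bound $g(P_A)$. Sharp results concern a fixed Gaussian environment, such as the vacuum [8, 9, 10] or a thermal state purified by the receiver [11]. The latter setting is closely related to entanglement-assisted transduction [12].

Here we prove upper bounds for all helper states of given energy, and show that a passive helper nearly attains them when the loss is high. There are three main results.

- Theorem 4 gives the exact two-way assisted capacity for an unconstrained sender and a helper who may be entangled with the receiver.
- Theorem 8 determines the passive capacity of [1] to within $1/\max\{s,P_A\}$ nats, provided that $s\ge1$ and $g(P_A)\le\ln\frac{1-q}q$.
- Corollary 9 gives its exact limit as $q\to0$ and $P_A\to\infty$ at fixed $s$. In this limit, neither two-way communication nor helper–receiver entanglement adds anything.

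The upper bounds come from writing the output state as a superposition of vectors that are unentangled between sender and receiver, with a norm that depends only on the energies. Dominating a channel by an entanglement-breaking one is the method of Christandl and Müller-Hermes [13]. The thermal environment at the entanglement-breaking threshold also serves as a comparison point in [14]. The lower bound applies the entanglement of assistance theorem of Smolin, Verstraete and Winter [15], and has the form of the assisted distillation rate of Dutil and Hayden [16].

Section 2 sets up notation and proves an operator identity for two-mode Gaussian unitaries. Section 3 treats quantum communication and Section 4 classical communication. Section 5 lists what remains open. Two longer proofs are given in Appendices A and B.

## 2 System model and notation

A unitary $U:AE\to BF$ takes Alice's mode $A$ and the helper's mode $E$ to Bob's mode $B$ and a discarded mode $F$. Systems $R$ and $E'$ purify Alice's and the helper's inputs. We write $\hat n_X$ for the total photon number of $X$, and $S(X)$ for its von Neumann entropy in nats.

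### 2.1 Gaussian states

The thermal state with mean photon number $N$ is $\gamma_N=\frac1{N+1}\big(\frac N{N+1}\big)^{\hat n}$. On $n$ modes, $\gamma_N$ denotes the tensor power. Its entropy per mode is
$$g(N)=(N+1)\ln(N+1)-N\ln N=\int_N^{N+1}(1+\ln t)\,dt ,$$
which is written $g(N+\frac12)$ in [1]. The integral shows that $g(N)-\ln N$ is decreasing and that
$$1+\ln N\le g(N)\le 1+\ln(N+\tfrac12). \tag{1}$$
On the subspace with $nx$ photons, $\gamma_N$ has the eigenvalue $e^{-nh(x,N)}$, where
$$h(x,N):=\ln(N+1)+x\ln(1+1/N),\qquad h(N,N)=g(N).$$

For $\alpha\in\mathbb C^n$, let $D(\alpha)$ be the displacement operator, $|\alpha\rangle=D(\alpha)|0\rangle$, and $d\alpha=\prod_j d^2\alpha_j/\pi$. Put $G_v(\alpha)=v^{-n}e^{-|\alpha|^2/v}$, with $G_0$ understood as the point mass at $0$. For $0\le M\le N$,
$$\gamma_N=\int dw\,G_{N-M}(w)\,D(w)\gamma_M D(w)^\dagger . \tag{2}$$

Let $N>0$, and let $\eta$ be a vector of bounded photon number, possibly entangled with another system. Applying (2) to $\gamma_N^{-1}\eta$ and setting $\phi_w=\gamma_M^{1/2}D(w)^\dagger\gamma_N^{-1}\eta$ gives
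$$\eta=\int dw\,G_{N-M}(w)\,D(w)\gamma_M^{1/2}\phi_w,\qquad \int dw\,G_{N-M}(w)\|\phi_w\|^2=\langle\eta|\gamma_N^{-1}|\eta\rangle . \tag{3}$$

We also need the following fact.

**(G)** Suppose a two-mode Gaussian state has diagonal covariance blocks $aI$ and $bI$, and off-diagonal block $Z$. If $a\to\infty$ with $b$ and $Z$ fixed, the mutual information of the two modes tends to zero.

Indeed, the symplectic eigenvalues satisfy $\nu_+^2+\nu_-^2=a^2+b^2+2\det Z$ and $\nu_+^2\nu_-^2=a^2b^2+O(a)$. Hence $\nu_+/a\to1$ and $\nu_-\to b$.

### 2.2 Gaussian unitaries

Up to phase conventions, the unitaries $U=U^{(q)}$ of [1] are the beam splitter and the amplifier:
$$\begin{aligned}
0<q<1:&\quad \hat b=\sqrt q\,\hat a+\sqrt{1-q}\,\hat e, &&\hat f=-\sqrt{1-q}\,\hat a+\sqrt q\,\hat e,\\
q>1:&\quad \hat b=\sqrt q\,\hat a+\sqrt{q-1}\,\hat e^\dagger, &&\hat f=\sqrt{q-1}\,\hat a^\dagger+\sqrt q\,\hat e .
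\end{aligned}$$
Displacing $A$ by $\alpha$ displaces $B$ by $\sqrt q\alpha$ and $F$ by $\alpha_F$, where $\alpha_F=-\sqrt{1-q}\,\alpha$ for $q<1$ and $\alpha_F=\sqrt{q-1}\,\bar\alpha$ for $q>1$. Define
$$\theta=\frac q{|1-q|},\qquad N_q=\begin{cases}1/\theta,&q<1,\\0,&q>1.\end{cases}$$
For the beam splitter we also write $s=\theta P_E$ and $P_F=(1-q)P_A+qP_E$.

The next identity says that, after a fixed filter on the helper's port, $U$ is a superposition of processes in which Alice's mode is heterodyned and Bob receives the helper's mode, displaced.

**Lemma 1.** *Identify the Fock spaces of $E$ and $B$. Then, as a weak integral,*
$$U\big(\mathbb 1_A\otimes\gamma_{N_q}^{1/2}\big)=\sqrt q\int d\alpha\;D(\sqrt q\,\alpha)^{E\to B}\otimes|\alpha_F\rangle_F\langle\alpha|_A . \tag{4}$$

**Proof.** Take vectors $\psi\in A$ and $\phi\in B$, and put $\xi=U^\dagger(\phi\otimes|0\rangle_F)$. Displacement covariance gives
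$$D(\sqrt q\alpha)\phi\otimes|\alpha_F\rangle=UD_A(\alpha)\xi .$$
The orthogonality relation $\int d\alpha\,D(\alpha)|\chi\rangle\langle\alpha|=\langle0|\chi\rangle\mathbb 1$ then shows that the integral in (4) maps $\psi\otimes\phi$ to $U(\psi\otimes K\phi)$, where $K=\langle0|_AU^\dagger|0\rangle_F$.

For $q<1$ we have $K|k\rangle=(1-q)^{k/2}|k\rangle$. For $q>1$, conservation of the photon number difference leaves only the vacuum matrix element, so $K=q^{-1/2}|0\rangle\langle0|$. In both cases $\sqrt qK=\gamma_{N_q}^{1/2}$. ∎

**Lemma 2.** *Let $RA$ and $EE'$ be in two-mode squeezed vacua, with $P_A$ and $P_E$ mean photons in $A$ and $E$. After $U$,*
$$\lim_{P_A\to\infty}\big[S(BE')-S(F)\big]=\ln\theta+g(P_E). \tag{5}$$
*If $q<1$, then $S(F)=g(P_F)$ and*
$$S(B)\ge g(P_E)+\ln(1-q),\qquad S(BE')\ge g(P_A)+g(P_E)+\ln q. \tag{6}$$

**Proof.** As $P_A\to\infty$, the modes $B$ and $F$ are thermal with $qP_A+O(1)$ and $|1-q|P_A+O(1)$ photons. By (G), $S(BE')-S(B)\to g(P_E)$. This proves (5).

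The first bound in (6) follows from $S(B)\ge g((1-q)P_E)$ and the monotonicity of $g(N)-\ln N$.

For the second, purity gives $S(BE')=S(RF)$. Let $\sigma(N)$ be the value of $S(RF)$ when $E$ is in the state $\gamma_N$. For $N>P_E$, (2) writes $\gamma_N$ as an ensemble of displaced copies of $\gamma_{P_E}$, with Holevo information $g(N)-g(P_E)$. The channel $E\to RF$ is displacement covariant, so data processing gives
$$\sigma(N)-\sigma(P_E)\le g(N)-g(P_E).$$
By (G), $\sigma(N)-g(N)\to g(P_A)+\ln q$ as $N\to\infty$. ∎

## 3 Quantum communication

**Definition 3.** In a code of block length $n$, the helper prepares a state of $E^n$ with $\langle\hat n_E\rangle\le nP_E$, independent of Alice's systems. Alice encodes half of a maximally entangled state $\Phi_d$ of Schmidt rank $d$ into $A^n$, with $\langle\hat n_A\rangle\le nP_A$. Bob decodes from $B^n$. The supremum of rates $\frac1n\ln d$ achievable with fidelity tending to one is the *passive environment-assisted quantum capacity* $Q_H(P_A,P_E)$.

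If Bob also holds a system $E'$ purifying the helper's state, the capacity is denoted $Q_{EH}(P_A,P_E)$, as in [2]. The value at $P_A=\infty$ is the supremum over finite $P_A$.

If, in addition, Alice has no energy constraint, and she and Bob may use local operations and classical communication (LOCC) before, between and after the channel uses, the capacity is denoted $Q^{\leftrightarrow}_{EH}(P_E)$.

Clearly $Q_H\le Q_{EH}\le Q_{EH}^\leftrightarrow$. The energy-constrained coding theorem [17], applied to block channels as in [1, 2], gives
$$Q_{EH}(P_A,P_E)=\sup_{n,\psi,\eta}\frac1n\big[S(B^nE')-S(F^n)\big]. \tag{7}$$
The supremum is over pure states $\psi^{RA^n}$ and $\eta^{E^nE'}$ that obey the energy constraints. Likewise, $Q_H$ is at least this supremum restricted to trivial $E'$.

### 3.1 Unconstrained sender

**Theorem 4.** *For every $q>0$ with $q\ne1$, and every $P_E\ge0$,*
$$Q^\leftrightarrow_{EH}(P_E)=\begin{cases}\displaystyle\ln\frac q{|1-q|}+g(P_E),&P_E\ge N_q,\\[2mm]
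\displaystyle(1+P_E)\ln\frac1{1-q},&P_E<N_q.\end{cases} \tag{8}$$
*If $P_E\ge N_q$, then $Q_{EH}(\infty,P_E)$ has the same value.*

**Proof.** For $P_E\ge N_q$, the direct part follows from (5) and (7). For $q<1$, the right-hand side of (8) is affine on $[0,N_q]$. Its value at $P_E=0$ is achieved by reverse reconciliation [18], so time sharing achieves it on the whole interval.

The converse has three steps.

*Step 1: one channel use.* For $w\in\mathbb C$, let $w_B$ be the displacement of $B$ caused by displacing $E$ by $w$. Put $V_w=U(\mathbb 1\otimes D(w)\gamma_{N_q}^{1/2})$, and define two maps from $AE$ to $B$:
$$\begin{aligned}
\mathcal N_w(X)&=\operatorname{Tr}_F V_wXV_w^\dagger,\\
\mathcal M_w(X)&=\int d\alpha\,D(w_B+\sqrt q\alpha)\,\langle\alpha|X|\alpha\rangle_A\,D(w_B+\sqrt q\alpha)^\dagger .
\end{aligned}$$
We claim that $\theta\mathcal M_w-\mathcal N_w$ is completely positive. By covariance it suffices to take $w=0$.

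Let $Y$ be an auxiliary system, take vectors $\xi\in YAE$ and $\zeta\in YB$, and set $y(\alpha)=\langle\zeta|D(\sqrt q\alpha)\langle\alpha|_A|\xi\rangle$. By Lemma 1,
$$\begin{aligned}
\langle\zeta|(\mathrm{id}\otimes\mathcal N_0)(|\xi\rangle\langle\xi|)|\zeta\rangle
&=q\Big\|\int d\alpha\,y(\alpha)|\alpha_F\rangle\Big\|^2\\
&\le\theta\int d\alpha\,|y(\alpha)|^2
=\theta\,\langle\zeta|(\mathrm{id}\otimes\mathcal M_0)(|\xi\rangle\langle\xi|)|\zeta\rangle .
\end{aligned}$$
The inequality is Cauchy–Schwarz together with $\int d\alpha\,|\alpha_F\rangle\langle\alpha_F|=\mathbb 1/|1-q|$. This proves the claim.

*Step 2: a whole protocol.* Fix Alice's and Bob's operations in an $n$-use protocol. Its fidelity with $\Phi_d$ is linear in the helper's state. It therefore equals $\langle\eta|W|\eta\rangle$ for some operator $0\le W\le\mathbb 1$ on $E^nE'$.

Supplying the vector $D(w)\gamma_{N_q}^{1/2}\phi$, with $w\in\mathbb C^n$, is the same as supplying $\phi$ and using $\mathcal N_{w_i}$ in round $i$. By Step 1, replacing each $\mathcal N_{w_i}$ with $\theta\mathcal M_{w_i}$ can only increase the output operator.

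The protocol built from the $\mathcal M_{w_i}$ is LOCC if Bob holds all of $E^nE'$. In each round, Alice heterodynes her mode and announces the result, and Bob displaces $E_i$. Its output is therefore separable, with trace $\|\phi\|^2$. A separable state has overlap at most $1/d$ with $\Phi_d$, so
$$d\,\big\|W^{1/2}D(w)\gamma_{N_q}^{1/2}\phi\big\|^2\le\theta^n\|\phi\|^2 .$$
Now use (3) with $M=N_q$ and the convexity of the squared norm. For every $N>N_q$ and every vector $\eta'$ of bounded photon number in $E^n$,
$$d\,\langle\eta'|W|\eta'\rangle\le\theta^n\langle\eta'|\gamma_N^{-1}|\eta'\rangle . \tag{9}$$

*Step 3: the mean energy constraint.* Suppose the helper's actual state $\eta$ gives fidelity at least $1-\varepsilon$. Then $\|(\mathbb 1-W)\eta\|\le\sqrt\varepsilon$. Fix $\delta>0$, and let $\eta'$ be the projection of $\eta$ onto $\hat n_E\le n(P_E+\delta)$. Markov's inequality gives
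$$\frac\delta{P_E+\delta}\le\langle\eta'|\eta\rangle\le\langle\eta'|W|\eta'\rangle^{1/2}+\sqrt\varepsilon .$$
Thus $\langle\eta'|W|\eta'\rangle$ stays bounded away from zero as $\varepsilon\to0$. By (9), every achievable rate is at most $\ln\theta+h(P_E+\delta,N)$. Letting $\delta\downarrow0$ and then $N\downarrow\max\{P_E,N_q\}$ gives (8). ∎

**Remark 5.** At $P_E=0$, (8) reduces to the capacities of the pure-loss channel and the quantum-limited amplifier found in [8]. The first line of (8) appears in [11] for an attenuator with one fixed, purified thermal environment. Theorem 4 shows that, for $P_E\ge N_q$, no other state of the same energy does better. If the helper's total photon number is at most $nP_E$ with certainty, (9) shows that the fidelity decays exponentially at every rate above (8).

### 3.2 Energy-constrained sender

From now on $0<q<1$ and $P_A,P_E>0$. Define
$$\Lambda(P_A,P_E):=g(P_A)+g(P_E)-g(P_F)+\ln q .$$

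**Theorem 6.** *We have*
$$\Lambda\le Q_{EH}(P_A,P_E)\le\Lambda+\ln\frac{qP_E+1}{q(P_E+1)} . \tag{10}$$
*If $s\ge1$, then also*
$$Q_{EH}(P_A,P_E)\le\Lambda+\ln\Big(1+\frac1{P_A}\Big). \tag{11}$$

The lower bound follows from (6) and (7). The upper bounds are proved in Appendix A. The idea is to decompose the output into vectors that are unentangled between $R$ and Bob, and whose $F$-components are localized in phase space. Vectors localized at distant points interfere very little, and this produces the term $-g(P_F)$.

### 3.3 The passive capacity

The rate $\Lambda$ was obtained with Bob holding $E'$. The next lemma removes the need for $E'$ when Bob's own mode has enough entropy. Its proof is in Appendix B.

**Lemma 7.** *Suppose $g(P_A)\le\ln\frac{1-q}q$. For every $\varepsilon>0$ there are $n$ and a pure state $\eta$ of $E^n$, with $\langle\hat n_E\rangle\le nP_E$, such that the input $\gamma_{P_A}\otimes\eta$ gives*
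$$S(B^n)\ge n\big[g(P_A)+g(P_E)+\ln q-\varepsilon\big].$$

**Theorem 8.** *If $g(P_A)\le\ln\frac{1-q}q$, then $Q_H(P_A,P_E)\ge\Lambda$. If moreover $s\ge1$, then*
$$\Lambda\le Q_H(P_A,P_E)\le Q_{EH}(P_A,P_E)\le\Lambda+\Delta,\qquad \Delta:=\ln\Big(1+\frac1{\max\{s,P_A\}}\Big). \tag{12}$$

**Proof.** Use the input of Lemma 7. Alice's state has zero first moments, so $\langle\hat n_F\rangle\le nP_F$ and hence $S(F^n)\le ng(P_F)$. The coherent information $S(B^n)-S(F^n)$ is therefore at least $n(\Lambda-\varepsilon)$.

The upper bound follows from Theorem 6, because
$$\frac{qP_E+1}{q(P_E+1)}=1+\frac1{\theta(P_E+1)}\le1+\frac1s .\qquad∎$$

For example, at 30 dB of loss ($q=10^{-3}$), with $P_A=300$ and $P_E=10^4$, the theorem gives
$$3.270\le Q_H\le3.275\quad\text{nats}.$$
Gaussian helper states give zero here [3], and the noiseless bound is about $6.71$ nats.

**Corollary 9.** *Let $f(s)=s$ for $s\le1$ and $f(s)=1+\ln s$ for $s\ge1$. Let $q<1/2$, and let $0<N\le P_A$ satisfy $g(N)\le\ln\frac{1-q}q$. Then*
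$$f(s)-\frac{s+1}N\le Q_H(P_A,P_E)\le Q^\leftrightarrow_{EH}(P_E)\le f(s)+\theta . \tag{13}$$
*In particular, if $q\to0$ and $P_A\to\infty$ in any manner with $s$ fixed, both capacities converge to $f(s)$.*

**Proof.** Theorem 8 and (1) give
$$Q_H\ge\Lambda(N,P_E)\ge\ln\frac{e\,qNP_E}{(1-q)N+qP_E+\frac12}\ge1+\ln s-\frac{s+1}N .$$
This is the lower bound for $s\ge1$. For $s<1$, the helper spends $N_q$ photons per use on a fraction $s$ of the uses, and the remaining uses are left idle. The rate is at least $s(1-2/N)\ge s-(s+1)/N$.

For the upper bound, use Theorem 4. If $s\ge1$, then (8) is at most $1+\ln(s+\theta/2)$ by (1). If $s<1$, it equals $(1+P_E)\ln(1+\theta)\le\theta+s$.

For the limit, take $N=\min\{P_A,\frac1{e\theta}-\frac12\}$, which is admissible for small $q$ by (1). ∎

This gives the exact asymptotic energy cost of the effect found in [3]. With an unconstrained sender and $q\to0$, a fixed rate $r>0$ requires, and is achieved with,
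$$P_E=\frac{r+o(1)}q\quad(r\le1),\qquad P_E=\frac{e^{r-1}+o(1)}q\quad(r\ge1).$$
One qubit per channel use thus costs the helper $(\ln2+o(1))/q$ photons.

## 4 Classical communication

Let $C_H(P_A,P_E)$ be the passive environment-assisted classical capacity of [1]. Let $C_H^{\rm ea}(P_A,P_E)$ be the same capacity when Alice and Bob share unlimited entanglement, a setting studied for Fock-state helpers in [4]. The energy-constrained coding theorems [19], applied to block channels, express them as the suprema of the Holevo information per use and of $\frac1nI(R:B^n)$, respectively.

**Theorem 10.** *Suppose $g(P_A)\le\ln\frac{1-q}q$ and $s\ge1$. With $\Delta$ as in (12),*
$$g(P_A)-\ln\Big(1+\frac1{2qP_E}\Big)\le C_H\le g(P_A),$$
$$g(P_A)+\Lambda\le C_H^{\rm ea}\le g(P_A)+\Lambda+\Delta .$$

**Proof.** Take the helper state of Lemma 7, and let Alice send coherent states distributed according to $G_{P_A}$. By covariance, each output has the same entropy as the output for a vacuum input. For a vacuum input $B^nF^n$ is pure, so this entropy is $S(F^n)\le ng(qP_E)$. Hence
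$$C_H\ge g(P_A)+g(P_E)+\ln q-g(qP_E),$$
and (1) gives the stated lower bound. The upper bound is the Holevo bound at the channel input.

For pure $\psi^{RA^n}$ and $\eta^{E^nE'}$,
$$I(R:B^n)\le I(R:B^nE')=S(A^n)+S(B^nE')-S(F^n),$$
with equality if $E'$ is trivial. The lower bound on $C_H^{\rm ea}$ follows from the input used in Theorem 8. The upper bound follows from $S(A^n)\le ng(P_A)$, (7) and (12). ∎

## 5 Conclusion

We have bounded the quantum capacity of a beam splitter uniformly over all helper states of given energy. With helper–receiver entanglement, two-way communication and an unconstrained sender, the bound is exact at every transmissivity and gain. For a passive helper it is exact in the high-loss limit of Corollary 9, and accurate to $1/\max\{s,P_A\}$ nats under the hypotheses of Theorem 8.

We have not closed the gap $\Delta$ at finite energies. Our bounds also do not determine the passive capacity when $P_A$ and $s$ are both of order $1/q$ or larger, or when $q\ge1/2$. Finally, the helper states of Lemma 7 are defined on long blocks, and it would be useful to know whether single-mode states can reach $f(s)$.

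## Appendix A: Proof of Theorem 6

Write $C$ for Bob's system $B^nE'$. Call an operator $0\le T\le\mathbb 1$ on $RC$ a *$d$-test* if its expectation in every product state of $R$ and $C$ is at most $1/d$. Let $\kappa$ be either of the constants
$$\kappa_1=\frac{qP_E+1}{P_E+1},\qquad \kappa_2=q\Big(1+\frac1{P_A}\Big),$$
where $\kappa_2$ is allowed only if $P_E\ge N_q$, that is, if $s\ge1$.

### A.1 A one-shot inequality

**Lemma 11.** *Let $\psi\in RA^n$ and $\eta\in E^nE'$ be vectors of bounded photon number in $A^n$ and $E^n$, and let $\Psi=U^{\otimes n}(\psi\otimes\eta)$. For every $d$-test $T$ and every projector $\Pi$ on $F^n$,*
$$d\,\|T^{1/2}\Pi\Psi\|^2\le\kappa^n\,\langle\psi|\gamma_{P_A}^{-1}|\psi\rangle\,\langle\eta|\gamma_{P_E}^{-1}|\eta\rangle\,\|\Pi\gamma_{P_F}\Pi\|_\infty . \tag{14}$$

**Proof.** We construct a probability measure $\mu$, states $\tau_x$ on $F^n$, and vectors $r_x\in R$ and $v_x\in CF^n$ such that
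$$\Psi=\int d\mu(x)\,r_x\otimes\tau_x^{1/2}v_x,\qquad\int d\mu(x)\,\tau_x=\gamma_{P_F}, \tag{15}$$
and
$$J:=\int d\mu(x)\,\|r_x\|^2\|v_x\|^2=\kappa^n\langle\psi|\gamma_{P_A}^{-1}|\psi\rangle\langle\eta|\gamma_{P_E}^{-1}|\eta\rangle . \tag{16}$$

These properties imply (14). The $RC$ marginal of $r_x\otimes v_x$ is a product operator, so $\|T^{1/2}(r_x\otimes v_x)\|^2\le\|r_x\|^2\|v_x\|^2/d$. Put $z=T^{1/2}\Pi\Psi$. Since $T$ commutes with operators on $F^n$, Cauchy–Schwarz gives
$$\|z\|^2=\int d\mu(x)\,\big\langle\tau_x^{1/2}z\,\big|\,T^{1/2}(r_x\otimes v_x)\big\rangle\le\langle z|\gamma_{P_F}|z\rangle^{1/2}\,(J/d)^{1/2}.$$
As $z=\Pi z$, we have $\langle z|\gamma_{P_F}|z\rangle\le\|z\|^2\|\Pi\gamma_{P_F}\Pi\|_\infty$, and (14) follows.

*Construction for $\kappa_1$.* Apply (3) to $\psi$, with $M=0$ and $N=P_A$. With $d\mu=G_{P_A}(\alpha)d\alpha$ and $r_\alpha=\langle\alpha|\gamma_{P_A}^{-1}|\psi\rangle\in R$, this gives
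$$\psi=\int d\mu\;r_\alpha\otimes|\alpha\rangle,\qquad\int d\mu\,\|r_\alpha\|^2=\langle\psi|\gamma_{P_A}^{-1}|\psi\rangle .$$
Let $\Omega=U^{\otimes n}(|0\rangle\otimes\eta)$, and set
$$\tau_\alpha=D(\alpha_F)\gamma_{qP_E}D(\alpha_F)^\dagger,\qquad v_\alpha=\big[D_B(\sqrt q\alpha)\otimes D_F(\alpha_F)\gamma_{qP_E}^{-1/2}\big]\Omega .$$
Then $\tau_\alpha^{1/2}v_\alpha=U^{\otimes n}(|\alpha\rangle\otimes\eta)$. The $\tau_\alpha$ average to $\gamma_{P_F}$ by (2), so (15) holds.

In $\Omega$, each helper photon reaches $F^n$ independently with probability $q$. Therefore
$$\|v_\alpha\|^2=(qP_E+1)^n\,\big\langle\eta\big|\big[1-q+q\big(1+\tfrac1{qP_E}\big)\big]^{\hat n_E}\big|\eta\big\rangle=\kappa_1^n\langle\eta|\gamma_{P_E}^{-1}|\eta\rangle ,$$
which gives (16).

*Construction for $\kappa_2$.* Apply (3) to $\eta$, with $M=N_q$ and $N=P_E$, and then apply Lemma 1 to each mode. With $\beta=\sqrt q\,w-\sqrt{1-q}\,\alpha$, we obtain
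$$\Psi=\int d\alpha\,dw\;G_{P_E-N_q}(w)\;\langle\alpha|\psi\rangle\otimes v_{\alpha,w},$$
where, up to a phase,
$$v_{\alpha,w}=q^{n/2}\,D_B\big(\sqrt q\,\alpha+\sqrt{1-q}\,w\big)\phi_w\otimes|\beta\rangle_F .$$
Choose
$$d\mu=G_{P_A+1}(\alpha)\,G_{P_E-N_q}(w)\,d\alpha\,dw,\qquad r_\alpha=\frac{\langle\alpha|\psi\rangle}{G_{P_A+1}(\alpha)},\qquad\tau_{\alpha,w}=|\beta\rangle\langle\beta| .$$
Under $\mu$, the variable $\beta$ is Gaussian, with variance per mode
$$(1-q)(P_A+1)+q(P_E-N_q)=P_F .$$
So (15) holds by (2). A calculation in the Fock basis gives
$$\int d\alpha\,\frac{|\alpha\rangle\langle\alpha|}{G_{P_A+1}(\alpha)}=(P_A+1)^n\Big(1+\frac1{P_A}\Big)^{\hat n_A+n}=\Big(1+\frac1{P_A}\Big)^n\gamma_{P_A}^{-1}.$$
Together with $\|v_{\alpha,w}\|^2=q^n\|\phi_w\|^2$ and (3), this gives (16). ∎

### A.2 From tests to coherent information

Fix pure states $\psi$ and $\eta$ for $m$ channel uses, with mean photon numbers $mx\le mP_A$ and $my\le mP_E$. Let $\Psi$ be the output, $\omega$ its marginal on $RC$, and
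$$I=S(C)-S(RC)=S(B^mE')-S(F^m).$$
These entropies are finite because the energies are finite.

We may assume that $\eta$ has zero first moments. Removing them lowers the helper's energy and only displaces $B^m$ and $F^m$, which leaves $I$ unchanged. Then $\langle\hat n_F\rangle=mu$, where $u=(1-q)x+qy$.

Take $k$ copies, put $n=km$, and fix $\delta>0$. Let $\Pi_C$ and $\Pi_{RC}$ be the $\delta$-typical projectors of $\omega_C^{\otimes k}$ and $\omega^{\otimes k}$, and let $T=\Pi_C\Pi_{RC}\Pi_C$. Then $\|T^{1/2}\Psi^{\otimes k}\|\to1$. For unit vectors $r$ and $c$,
$$\langle r\otimes c|T|r\otimes c\rangle\le e^{k(S(RC)+\delta)}\,\langle c|\Pi_C\,\omega_C^{\otimes k}\,\Pi_C|c\rangle\le e^{-k(I-2\delta)} .$$
So $T$ is a $d$-test with $d=e^{k(I-2\delta)}$.

Project $\psi^{\otimes k}$ onto $\hat n_A\le n(x+\delta)$ and $\eta^{\otimes k}$ onto $\hat n_E\le n(y+\delta)$, and call the resulting output $\Psi_k$. Let $\Pi$ project onto $\hat n_F\ge n(u-\delta)$. By the weak law of large numbers, $\|\Pi\Psi_k-\Psi^{\otimes k}\|\to0$. Hence $\|T^{1/2}\Pi\Psi_k\|\to1$.

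Apply Lemma 11 to $\Psi_k$, take logarithms, and divide by $n$. Letting $k\to\infty$ and then $\delta\to0$ gives
$$\frac Im\le\ln\kappa+h(x,P_A)+h(y,P_E)-h\big((1-q)x+qy,\,P_F\big). \tag{17}$$

The right-hand side is affine in $x$ and $y$, and both slopes are non-negative. To see this, use $P_F\ge(1-q)P_A$, $P_F\ge qP_E$, and
$$\lambda\ln\Big(1+\frac1{\lambda P}\Big)\le\ln\Big(1+\frac1P\Big)\qquad(0<\lambda\le1),$$
which follows from the concavity of the logarithm. We may therefore set $x=P_A$ and $y=P_E$ in (17), obtaining
$$\frac Im\le\ln\kappa+g(P_A)+g(P_E)-g(P_F)=\Lambda+\ln\frac\kappa q .$$
By (7), the choices $\kappa_1$ and $\kappa_2$ prove (10) and (11). ∎

## Appendix B: Proof of Lemma 7

We use [15, Theorem 1] in the following form. Given a pure state of finite-dimensional systems $XYZ$ and $\delta>0$, there are $m$ and a rank-one measurement on $Z^m$, with finitely many outcomes $j$ of probabilities $p_j$, such that the conditional states satisfy
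$$\sum_jp_jS(X^m)_j\ge m\big[\min\{S(X),S(XZ)\}-\delta\big]. \tag{18}$$

Put $L=g(P_A)+g(P_E)+\ln q$ and $\delta=\varepsilon/5$. The hypothesis on $P_A$ says that $L\le g(P_E)+\ln(1-q)$. By (6), the Gaussian state of Lemma 2 therefore has $S(B)\ge L$ and $S(BE')\ge L$.

First we make $E'$ finite-dimensional. Truncate the two-mode squeezed vacuum on $EE'$ at a large photon number and normalize it. The mean photon number of $E$ becomes strictly smaller than $P_E$. Entropy is continuous on states of bounded mean photon number [20], so for a large enough cutoff both $S(B)$ and $S(BE')$ are at least $L-\delta$.

Next we split off a finite-dimensional part of $B$. Choose a large integer $t$, and write each Fock index of $B$ as $k_1+tk_2$ with $0\le k_1<t$. This factorizes $B$ as $B_1\otimes B_2$. Since $\langle k_2\rangle\le\langle\hat n_B\rangle/t$, we have $S(B_2)\le g(\langle\hat n_B\rangle/t)\le\delta$ for large $t$. By subadditivity,
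$$\min\{S(B_1),S(B_1E')\}\ge L-2\delta .$$

Apply (18) with $X=B_1$, $Z=E'$ and $Y=RFB_2$. The state on $Y$ has finite rank, so the theorem applies. The Araki–Lieb inequality and the concavity of entropy give
$$\sum_jp_jS(B^m)_j\ge\sum_jp_j\big[S(B_1^m)_j-S(B_2^m)_j\big]\ge m(L-4\delta).$$

The measurement on $E'^m$ commutes with $U^{\otimes m}$. Thus the state conditioned on $j$ is exactly the output for Alice's thermal input and some pure helper state $\eta_j$ of $E^m$. The average photon number of the $\eta_j$ is strictly less than $mP_E$.

Finally, let $\eta$ be a fixed tensor product of the $\eta_j$ in which each occurs with frequency sufficiently close to $p_j$. Entropy and photon number add over the blocks. So $\eta$ obeys the energy constraint and gives $S(B^n)\ge n(L-5\delta)$. The helper prepares $\eta$ directly, and no measurement or communication takes place in the protocol. ∎
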